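# The Order of Attacks in Distributional Robustness with IPMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness over a ball of an Integral Probability Metric (IPM) is certified by a regularization penalty (Husain, 2020). A sum of two penalties therefore certifies robustness against two adversaries acting in turn. We ask whether the sum describes this threat accurately, and whether it matters which adversary moves first. The order is known to be irrelevant for Total Variation and the Wasserstein distance. We show that an IPM commutes with Total Variation exactly when clipping never increases its penalty. We then allow the budgets to grow by a constant factor and find sharp thresholds. On the circle, two Hölder IPMs commute in this sense if and only if no even integer lies strictly between their exponents. In higher dimensions they do so if and only if both exponents are at most two. A characteristic translation-invariant Maximum Mean Discrepancy (MMD) that commutes in this sense with Total Variation exists on the $d$-torus if and only if $d\le4$. From dimension five on, for every such kernel, exchanging the adversaries can move the robust risk of a $[0,1]$-valued loss from nearly $0$ to nearly $1$.

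## 1 Introduction

Distributionally Robust Optimization (DRO) evaluates a loss $h$ under the worst distribution near a reference $P$. Husain (2020) showed that over a ball of radius $\epsilon$ in the IPM of a class $\mathcal F$, the expected loss increases by at most a penalty $\epsilon\Theta_{\mathcal F}(h)$. That paper also notes that a sum of two penalties is the penalty of another IPM, the Dudley metric being an example.

Data often face two threats, such as outliers and a population shift. Suppose one adversary has budget $\epsilon$ in the IPM of $\mathcal F$, and another has budget $\delta$ in the IPM of $\mathcal G$. Whichever moves first, the final distribution $Q$ satisfies

$$\boxed{\int h\,dQ\le\int h\,dP+\epsilon\,\Theta_{\mathcal F}(h)+\delta\,\Theta_{\mathcal G}(h)\quad\text{for all }h.}\tag{1}$$

Can the two adversaries produce every $Q$ that (1) allows? Do the two orders even produce the same distributions?

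An IPM depends only on the difference of two measures, so one might expect the moves to commute. The obstruction is that the intermediate measure must be nonnegative. For example, spreading a point mass over a width $w$ costs a Gaussian MMD adversary about $w^2$, because it has to create variance. If a contaminating adversary moves first, it can supply that variance with a small fraction of distant outliers. The MMD adversary can then trade the outliers for a spread of all the mass, at cost $o(w^2)$.

We determine when such cooperation is possible in three theorems.

▷ **(Theorem 1)** The sum of penalties describes adversaries that alternate indefinitely. One move each suffices exactly when the order is irrelevant. For Total Variation, this happens exactly when the other penalty does not increase under clipping.

▷ **(Theorem 2)** A complete classification of the pairs of Hölder IPMs that commute up to a constant. On the circle it is a parity rule coming from Gauss quadrature. Three moves always suffice on the circle, while in dimension two no bounded number need suffice.

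▷ **(Theorem 3)** For MMD and Total Variation, the critical Sobolev order is $5/2$ and the largest possible dimension is four.

## 2 Preliminaries

### 2.1 Notation

Let $\Omega$ be a compact metric space and $\mathscr P(\Omega)$ its probability measures. We write $\mu f=\int f\,d\mu$ and $\operatorname{osc}f=\sup f-\inf f$.

A *class* is a nonempty set $\mathcal F=-\mathcal F\subseteq C(\Omega)$. For a signed measure $\sigma$ of total mass zero, put $\|\sigma\|_{\mathcal F}=\sup_{f\in\mathcal F}\sigma f$. The IPM is $\|P-Q\|_{\mathcal F}$, and its penalty is

$$\Theta_{\mathcal F}(f)=\inf\{\lambda>0:f\in\lambda\,\overline{\mathrm{co}}(\mathcal F+\mathbb R)\}=\sup\{\sigma f:\|\sigma\|_{\mathcal F}\le1\}.$$

The second equality is the bipolar theorem. Thus $\Theta_{\mathcal F}$ is a lower semicontinuous seminorm with values in $[0,\infty]$ that vanishes on constants. Up to a closure, it is the centered penalty in Corollary 1 of Husain (2020). Total Variation corresponds to the class $\mathrm{TV}=\{f:\operatorname{osc}f\le1\}$.

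Functions on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ are identified with periodic functions on $\mathbb R^d$. Put $[f]_0=\operatorname{osc}f$. For $s>0$ and $j=\lceil s\rceil-1$, put

$$[f]_s=\max_{|\alpha|=j}\ \sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{s-j}}.$$

The Hölder class $\mathcal H_s=\{f\in C(\mathbb T^d):[f]_s\le1\}$ has penalty $[\cdot]_s$, and we write its IPM as $\|\cdot\|_s$. The cases $s=0$ and $s=1$ are Total Variation and the 1-Wasserstein distance.

### 2.2 Background and Related Work

Duality for one IPM ball is developed by Husain (2020) and Zhu et al. (2021). The closest results for two balls concern optimal transport. Hanin (1992) and Piccoli and Rossi (2016) describe bounded-Lipschitz metrics through transport combined with changes of mass. Nietert et al. (2022) show that trimming outliers adds an oscillation penalty to the Kantorovich dual. Nietert et al. (2023) use the fact that a Total Variation perturbation can be placed on either side of a Wasserstein perturbation. Theorem 1(c) identifies all IPMs with that property.

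Bennouna and Van Parys (2022) combine other sources of uncertainty in one set. Dellaporta et al. (2026) handle contamination and shift by enclosing both in one larger MMD ball. Such an outer bound is valid in either order, whereas we study the reachable sets themselves.

Our positive results insert a regular function between two given ones, in the spirit of the lemma of Ilmanen (1993). They use two classical tools. One is the extremal property of Gauss quadrature (Karlin and Studden, 1966); see Wąsowicz (1996) for separation by polynomials. The other is smooth truncation of nonnegative Sobolev functions, due to Maz'ya (see Maz'ya, 2011), with fractional versions by Adams (1976) and Bourdaud and Meyer (1991), and a higher-order obstruction by Dahlberg (1979). We prove the versions we need (Lemmas 2 and 5) and claim no novelty for them.

## 3 Distributional Robustness against Two Adversaries

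**Definition 1.** Let $\mathsf W$ be a finite word in the letters $\mathcal F,\mathcal G$, and let $\epsilon,\delta>0$. The set $B^{\mathsf W}_{\epsilon,\delta}(P)$ consists of the endpoints $R_n$ of chains of probability measures $P=R_0,\dots,R_n$ of the following kind. Step $i$ respects a positive budget in the IPM of the $i$th letter. The $\mathcal F$-budgets total at most $\epsilon$, and the $\mathcal G$-budgets total at most $\delta$.

We write $B^+_{\epsilon,\delta}(P)$ for the set of $Q\in\mathscr P(\Omega)$ satisfying (1) for all continuous $h$.

The set $B^+$ is the unit ball of the IPM whose penalty is $\epsilon\Theta_{\mathcal F}+\delta\Theta_{\mathcal G}$. By telescoping, it contains every $B^{\mathsf W}$.

**Definition 2.** Let $K\ge1$.

- The classes *$K$-commute* if $B^{\mathcal{GF}}_{\epsilon,\delta}(P)\subseteq B^{\mathcal{FG}}_{K\epsilon,K\delta}(P)$ for all $P,\epsilon,\delta$.
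- A word $\mathsf W$ is *$K$-complete* if $B^+_{\epsilon,\delta}(P)\subseteq B^{\mathsf W}_{K\epsilon,K\delta}(P)$ for all $P,\epsilon,\delta$.
- The order is *decisive* if, for all $K\ge1$ and $\eta>0$, there are $P,\epsilon,\delta$ and a continuous $h:\Omega\to[0,1]$ with the following property. The robust risk $\sup_QQh$ is at least $1-\eta$ in one order with budgets $(\epsilon,\delta)$, and at most $\eta$ in the other order with budgets $(K\epsilon,K\delta)$.

"Up to a constant" means "for some $K$". Reversing chains shows that $K$-commutation is symmetric in the two classes. A $K$-complete word of two letters implies $K$-commutation. A decisive order rules it out for every $K$.

**Theorem 1.** *Let $\mathcal F$ be any class. Let $\mathcal G$ be either $\mathrm{TV}$ or relatively compact in $C(\Omega)$ modulo constants.*

*(a) $B^+_{\epsilon,\delta}(P)$ is the weak closure of $\bigcup_{\mathsf W}B^{\mathsf W}_{\epsilon,\delta}(P)$.*

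*(b) The following are equivalent.*

1. *$\mathcal F$ and $\mathcal G$ 1-commute.*
2. *$B^{\mathcal{FG}}_{\epsilon,\delta}(P)=B^+_{\epsilon,\delta}(P)$ for all $P,\epsilon,\delta$.*
3. *For all continuous $g\le f$ and all $\epsilon,\delta,\eta>0$, some continuous $u$ satisfies $g\le u\le f+\eta$ and*
$$\epsilon\Theta_{\mathcal F}(u)+\delta\Theta_{\mathcal G}(u)\le\epsilon\Theta_{\mathcal F}(f)+\delta\Theta_{\mathcal G}(g)+\eta.$$

*(c) For $\mathcal G=\mathrm{TV}$, these conditions hold if and only if*
$$\Theta_{\mathcal F}(\min(f,b))\le\Theta_{\mathcal F}(f)\qquad\text{for all }f\in C(\Omega),\ b\in\mathbb R.\tag{2}$$
*Even without (2), the word $\mathrm{TV}\,\mathcal F\,\mathrm{TV}$ reaches all of $B^+_{\epsilon,\delta}(P)$ with step budgets $\delta,\epsilon,\delta$.*

All proofs are in the Appendix. Clipping does not increase a Lipschitz constant, an oscillation, a variance or a Dirichlet energy. So the Wasserstein, Dudley, $\mu$-Fisher and $\mu$-Sobolev IPMs all commute exactly with Total Variation. (For the last we use Lipschitz test functions and an absolutely continuous $\mu$.) Among the IPMs tabulated by Husain (2020), this leaves only the MMD, which we treat in Section 4.

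Exact commutation depends on the precise choice of norm. Commutation up to a constant is unchanged when a penalty is replaced by an equivalent one, so it reflects the smoothness of the test functions.

**Theorem 2.** *Let $\Omega=\mathbb T^d$ and $0\le s<t$.*

*(a) $\mathcal H_s$ and $\mathcal H_t$ commute up to a constant if and only if*
$$t\le2,\qquad\text{or}\qquad d=1\text{ and the open interval }(s,t)\text{ contains no even integer.}$$
*In these cases the word $\mathcal H_s\mathcal H_t$ is complete up to a constant.*

*(b) If $(s,t)$ contains an even integer, the order is decisive.*

*(c) If $d=1$ or $s\le2$, the word $\mathcal H_s\mathcal H_t\mathcal H_s$ is complete up to a constant. If $d\ge2$, $s>4$ and $(s,t)$ contains an integer, no word is complete up to a constant.*

On the circle, the exponents $2$ and $4$ therefore commute up to a constant, while the order is decisive for $3.9$ and $4.1$.

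Parity enters as follows. A distribution on $m$ points is held in place by its first $2m$ moments, since a nonnegative polynomial of degree $2m$ vanishes on its support. At small scales, an adversary with $t>2m$ can barely change these moments. An adversary with $s<2m$ can cheaply raise the last one, which frees the other adversary to move all the mass. Theorem 2 says that this is the only obstruction on the circle. In higher dimensions, distributions on curves supply others.

## 4 Kernel Shifts and Contamination

A continuous translation-invariant kernel on $\mathbb T^d$ has the form $k(x,y)=\sum_{\xi\in\mathbb Z^d}\kappa_\xi e^{i\xi\cdot(x-y)}$, with summable coefficients $\kappa_\xi=\kappa_{-\xi}\ge0$. It is characteristic, meaning that its MMD separates distributions, when $\kappa_\xi>0$ for all $\xi\ne0$. In that case

$$\|\sigma\|_k^2=\sum_\xi\kappa_\xi|\hat\sigma(\xi)|^2,\qquad\Theta_k(f)^2=\sum_{\xi\ne0}|\hat f(\xi)|^2/\kappa_\xi .$$

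The kernel has *Sobolev order* $t>d/2$ if $\kappa_\xi\asymp|\xi|^{-2t}$ for $\xi\neq0$. Periodized Matérn kernels are examples.

**Theorem 3.** *Let $k$ be a continuous, characteristic, translation-invariant kernel on $\mathbb T^d$.*

*(a) Suppose $k$ has Sobolev order $t$. If $t<5/2$, the word $\mathrm{MMD}\,\mathrm{TV}$ is complete up to a constant. If $t\ge5/2$, the order of the two attacks is decisive.*

*(b) The order of the two attacks is decisive whenever*
$$\liminf_{N\to\infty}N^{5-d}\sum_{|\xi|\ge N}\kappa_\xi=0.\tag{3}$$

*Consequently, some such kernel commutes with Total Variation up to a constant if and only if $d\le4$.*

For the last statement, take $2<t<5/2$ when $d\le4$, and note that summability implies (3) when $d\ge5$. The periodized Gaussian kernel satisfies (3) in every dimension. The periodized Laplace kernel has $t=(d+1)/2$, so it commutes with Total Variation up to a constant exactly when $d\le3$.

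## 5 Conclusion

A sum of penalties always certifies robustness against two successive attacks, but it can describe a much stronger threat than two moves produce. For the Wasserstein, Dudley, Fisher and Sobolev IPMs, a threat model need not say whether contamination precedes the shift. For Gaussian MMD it must. We have not determined the shortest complete word for Hölder IPMs with $d\ge2$ and $s>2$ outside the range of Theorem 2(c).

## References

- Adams, D. R. (1976). On the existence of capacitary strong type estimates in $\mathbb R^n$. *Ark. Mat.* 14.
- Bahouri, H., Chemin, J.-Y., Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer.
- Bennouna, A., Van Parys, B. (2022). Holistic robust data-driven decisions. arXiv:2207.09560.
- Bourdaud, G., Meyer, Y. (1991). Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97.
- Dahlberg, B. (1979). A note on Sobolev spaces. *Proc. Sympos. Pure Math.* 35.
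- Dellaporta, C., Barp, A., Briol, F.-X. (2026). MMD-DRO bridges distributional and contamination robustness. arXiv:2612.06064.
- Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.* 39.
- Hanin, L. (1992). Kantorovich–Rubinstein norm and its application in the theory of Lipschitz spaces. *Proc. Amer. Math. Soc.* 115.
- Husain, H. (2020). Distributional robustness with IPMs and links to regularization and GANs. arXiv:2006.04349.
- Ilmanen, T. (1993). The level-set flow on a manifold. *Proc. Sympos. Pure Math.* 54.
- Karlin, S., Studden, W. (1966). *Tchebycheff Systems.* Interscience.
- Lions, J.-L., Magenes, E. (1972). *Non-Homogeneous Boundary Value Problems and Applications I.* Springer.
- Maz'ya, V. (2011). *Sobolev Spaces*, 2nd ed. Springer.
- Nietert, S., Cummings, R., Goldfeld, Z. (2022). Outlier-robust optimal transport: duality, structure, and statistical analysis. arXiv:2111.01361.
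- Nietert, S., Goldfeld, Z., Shafiee, S. (2023). Outlier-robust Wasserstein DRO. arXiv:2311.05573.
- Piccoli, B., Rossi, F. (2016). On properties of the generalized Wasserstein distance. *Arch. Ration. Mech. Anal.* 222.
- Stein, E. M. (1993). *Harmonic Analysis.* Princeton University Press.
- Wąsowicz, S. (1996). Polynomial selections and separation by polynomials. *Studia Math.* 120.
- Zhu, J.-J., Jitkrittum, W., Diehl, M., Schölkopf, B. (2021). Kernel distributionally robust optimization. arXiv:2006.06981.

## Appendix: Proofs of Main Results

Constants $C$ may change from line to line. We use the minimax theorem of Fan (1953): if $X$ is compact and convex, $Y$ is convex, and $L:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yL=\sup_y\min_xL$.

**Lemma 1.** *Let $\epsilon_1,\dots,\epsilon_n>0$. A chain of probability measures $P=R_0,\dots,R_n=Q$ with $\|R_i-R_{i-1}\|_{\mathcal F_i}\le\epsilon_i$ exists if and only if*
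$$Qf_n-Pf_1\le\sum_i\epsilon_i\Theta_{\mathcal F_i}(f_i)\quad\text{for all continuous }f_1\ge\dots\ge f_n.\tag{4}$$

*Proof.* Given a chain, $Qf_n-Pf_1\le\sum_i(R_i-R_{i-1})f_i$, which gives (4).

Conversely, for arbitrary $f_i$ of finite penalty put
$$L(R,f)=\sum_i\big[(R_i-R_{i-1})f_i-\epsilon_i\Theta_{\mathcal F_i}(f_i)\big].$$
Its minimum over $R_1,\dots,R_{n-1}$ is
$$Qf_n-Pf_1+\sum_{i<n}\min(f_i-f_{i+1})-\sum_i\epsilon_i\Theta_{\mathcal F_i}(f_i).$$
Adding constants to the $f_i$ does not change $L$, so we may assume each $\min(f_i-f_{i+1})$ is zero. By (4), the minimum is then nonpositive. Minimax gives $R$ with $L(R,f)\le0$ for all $f$. Taking all but one $f_i$ to be zero shows that $R$ is the required chain. ∎

### A.1 Proof of Theorem 1

**(a)** The set $B^+$ is weakly closed, so one inclusion is clear. Let $Q\in B^+_{\epsilon,\delta}(P)$ and $\eta>0$. We first find signed measures of mass zero with
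$$Q-P=\sigma+\tau,\qquad\|\sigma\|_{\mathcal F}\le\epsilon,\qquad\|\tau\|_{\mathcal G}\le\delta+\eta.$$

In the compact case, fix $\omega_0\in\Omega$. The set $X=\{g:\Theta_{\mathcal G}(g)\le1,\ g(\omega_0)=0\}$ is compact and convex, and minimax gives
$$\inf_{\|\sigma\|_{\mathcal F}\le\epsilon}\max_{g\in X}(Q-P-\sigma)g=\max_{g\in X}\big[(Q-P)g-\epsilon\Theta_{\mathcal F}(g)\big]\le\delta.$$

For $\mathrm{TV}$ we can take $\eta=0$. The admissible sums $\sigma+\tau$ then form a convex set, which is weak\* closed because it is a closed set plus a compact one. Its support function is $\epsilon\Theta_{\mathcal F}+\delta\operatorname{osc}$, so it contains $Q-P$.

Next we add mass to keep the chain nonnegative, a device also used by Nietert et al. (2022). Let $\tau=\tau_+-\tau_-$ be the Jordan decomposition, with both parts of mass $M$. Put
$$P_j=P+\tfrac jn(Q-P),\qquad R_j^\pm=\frac{nP_j+\tau_\pm}{n+M},$$
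and consider the chain $P,R_0^+,R_1^-,R_1^+,\dots,R_{n-1}^+,R_n^-,Q$. Its inner steps are
$$R_{j+1}^--R_j^+=\frac{\sigma}{n+M},\qquad R_j^+-R_j^-=\frac{\tau}{n+M}.$$
Its first and last steps have $\mathcal G$-length at most $DM/(n+M)$, where $D=\sup_{g\in\mathcal G}\operatorname{osc}g<\infty$.

For large $n$, the chain therefore respects the budgets $(\epsilon,\delta+2\eta)$. Replace each of its members $R$ by $P+\frac{\delta}{\delta+2\eta}(R-P)$. The new chain respects $(\epsilon,\delta)$, and its endpoint tends to $Q$ as $\eta\to0$.

For $\mathrm{TV}$ we have $D\le1$ and $M\le\delta$. The choice $n=1$ then proves the last sentence of (c).

**(b)** Assume 1. Exchanging adjacent steps and merging steps of the same type gives $B^{\mathsf W}\subseteq B^{\mathcal{FG}}$ for every word. The set $B^{\mathcal{FG}}$ is a projection of a weakly compact set of chains, so it is closed. Now (a) gives 2. Clearly 2 implies 1.

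Assume 3 and let $Q\in B^+$. For $g\le f$,
$$Qg-Pf\le(Q-P)u+\eta\le\epsilon\Theta_{\mathcal F}(f)+\delta\Theta_{\mathcal G}(g)+2\eta.$$
Lemma 1 gives 2.

Finally assume 2, and let $g\le f$. We may suppose $c=\epsilon\Theta_{\mathcal F}(f)+\delta\Theta_{\mathcal G}(g)$ is finite. Put $S=\epsilon\Theta_{\mathcal F}+\delta\Theta_{\mathcal G}$. For any $P,Q$, let $\rho=\sup_{S(u)\le1}(Q-P)u$. If $\rho<\rho'<\infty$, then $Q\in B^+_{\rho'\epsilon,\rho'\delta}(P)$, so 2 and Lemma 1 give $Qg-Pf\le\rho'c$. Hence, whether or not $\rho$ is finite,
$$\inf_{S(u)\le c+\eta}\big[Q(g-u)+P(u-f)\big]=Qg-Pf-(c+\eta)\rho\le0.$$
Minimax over $(P,Q)\in\mathscr P(\Omega)^2$ yields $u$ with $S(u)\le c+\eta$ and $\max(g-u)+\max(u-f)\le\eta$. Adding a constant so that $\max(g-u)=0$ proves 3.

**(c)** If (2) holds, then $u=\min(f,\max g)$ satisfies 3.

Conversely, assume 3. It suffices to treat $\Theta_{\mathcal F}(f)<\infty$ and $\min f<b<\max f$. Apply 3 with $g=\min(f,b)$, $\epsilon=1$ and $\eta=\delta^{-2}$. Put $e=\max u-b\ge0$. Then
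$$0\le u-g\le\max(e,\eta),\qquad\operatorname{osc}u\ge\operatorname{osc}g+e-\eta.$$
It follows that $\Theta_{\mathcal F}(u)+\delta e\le\Theta_{\mathcal F}(f)+\eta+\delta\eta$. As $\delta\to\infty$, we get $u\to g$ uniformly, and lower semicontinuity gives (2). ∎

### A.2 Proof of Theorem 2: the positive statements

Recall that a probability measure $\nu$ with infinite support in a compact interval has a $j$-point *Gauss rule*. This is a probability measure on $j$ points of the interval that agrees with $\nu$ on polynomials of degree at most $2j-1$.

**Lemma 2.** *Let $F\le G$ be smooth on a compact interval $J$. Suppose $|G^{(i)}|\le M$ for $0\le i\le2j$, and $F^{(2j)}\le-M$. Then $F\le q\le G$ on $J$ for a polynomial $q$ of degree at most $2j$ whose coefficients are bounded in terms of $J,j,M$ only.*

*Proof.* Add $Mx^{2j}/(2j)!$ to both functions, so that $F^{(2j)}\le0\le G^{(2j)}$. Given distinct $x_1,\dots,x_j\in J$, let $HG$ be the polynomial of degree at most $2j-1$ that matches $G$ and $G'$ at these points. The remainder formula
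$$G(x)-HG(x)=\frac{G^{(2j)}(\zeta)}{(2j)!}\prod_i(x-x_i)^2,\qquad\zeta\in J,$$
gives $HG\le G$. Likewise $F\le HF$.

Newton's formula bounds the coefficients of $HG$ independently of the nodes, since divided differences are bounded by derivatives. So the closed convex hull $X$ of all the $HG$ is compact, and its members lie below $G$.

For $\nu\in\mathscr P(J)$ with infinite support, interpolate at the nodes of its Gauss rule $\gamma$. Then
$$\nu(HG)=\gamma G\ge\gamma F=\nu(HF)\ge\nu F.$$
By density, $\max_{q\in X}\nu(q-F)\ge0$ for every $\nu\in\mathscr P(J)$. Minimax gives $q\in X$ with $q\ge F$. Finally subtract the added monomial. ∎

**Lemma 3.** *Let $0\le s\le r\le t$ with $r>0$. Assume that $r\le2$, or that $d=1$ and $(s,r)$ contains no even integer. For each $M$ there is $C$ with the following property. Suppose $v\le G$ are smooth on $\mathbb R^d$, with $[v]_r\le M$ and $|\partial^\alpha G|\le M$ for $|\alpha|\le s$. Then on $I=[-1,1]^d$, either $|v|\le C$, or $v\le u\le G$ for a smooth $u$ with $\|u\|_{C^t(I)}\le C$.*

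Here $\|\cdot\|_{C^t}$ is the full Hölder norm, including all lower-order terms.

*Proof.* Otherwise there are pairs $(v_n,G_n)$ for which both alternatives fail with $C=n$. Let $p_n$ be the Taylor polynomial of $v_n$ at $0$ of degree $\lceil r\rceil-1$. The derivatives of $v_n-p_n$ of order less than $r$ are locally bounded, uniformly in $n$.

Since $\sup_I|v_n|>n$, the coefficient norms $\|p_n\|$ tend to infinity. Along a subsequence, $v_n/\|p_n\|$ converges to a nonzero polynomial $p$ of degree less than $r$. The convergence is locally uniform for all derivatives of order less than $r$. Since $v_n\le M$, we have $p\le0$ on $\mathbb R^d$.

We claim that each $x\in I$ has a neighborhood on which, for all large $n$, a polynomial of bounded degree and bounded coefficients lies between $v_n$ and $G_n$.

- If $p(x)<0$, the constant $-M$ works.
- If $p(x)=0$, then $\deg p\ge2$, so $r>2$ and $d=1$. The zero has even order $2j<r$, and $p^{(2j)}(x)<0$. By hypothesis $2j\le s$. On a fixed interval around $x$ we have $v_n^{(2j)}\le-M$ for large $n$, so Lemma 2 applies.

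Cover $I$ by finitely many such neighborhoods and glue the polynomials with a fixed smooth partition of unity. This gives functions between $v_n$ and $G_n$ that are bounded in $C^t(I)$, a contradiction. ∎

**Two moves.** Assume the condition in (a). Let $f\le g$ be smooth and periodic, with $[g]_s\le A$ and $[f]_t\le A'$, where $A,A'>0$. We construct a periodic $u$ with
$$f\le u\le g,\qquad[u]_s\le CA,\qquad[u]_t\le CA'.\tag{5}$$
Rescaling the variable and the values, we may assume $A=A'=1$. This changes the period, but no constant below depends on the period.

Fix $\rho\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil t\rceil$. Put $\bar g=\rho*g$. Taylor's formula bounds the derivatives of $g-\bar g$ of order at most $s$, and those of $\bar g$ of each order greater than $s$. Together with $[\bar g]_s\le C$, the latter bounds give $[\bar g]_t\le C$.

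Apply Lemma 3 with $r=t$, $v=f-\bar g$ and $G=g-\bar g$ on each cube $z+I$, $z\in\mathbb Z^d$. In the first alternative, the bounds on $|v|$ and $[v]_t$ bound $v$ itself in $C^t(z+I)$. So in either case there is $u_z$ between $v$ and $G$ on the cube, with $\|u_z\|_{C^t(z+I)}\le C$.

Take a smooth $\chi_0\ge0$ supported in $(-1,1)^d$ whose integer translates sum to one. Then
$$u=\bar g+\sum_z\chi_0(\cdot-z)\,u_z$$
satisfies (5), because the sum is bounded in $C^t(\mathbb R^d)$. The solutions of (5) form a convex set that is compact for locally uniform convergence and invariant under translation by periods. Averaging over larger and larger boxes of periods gives a periodic solution as a limit point.

Now let $Q\in B^+_{\epsilon,\delta}(P)$, where $\epsilon$ is the $\mathcal H_s$-budget. By (5),
$$Qf-Pg\le(Q-P)u\le C\epsilon[g]_s+C\delta[f]_t.$$
This extends to all continuous $f\le g$ by convolution with nonnegative mollifiers. By Lemma 1, the word $\mathcal H_s\mathcal H_t$ is $C$-complete.

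**Three moves.** The case $s=0$ is Theorem 1(c). Let $s>0$, with $d=1$ or $s\le2$. Take smooth periodic $g_1\le f\le g_2$, with $[g_1]_s,[g_2]_s\le A$ and $[f]_t\le A'$, and rescale so that $A=A'=1$.

Apply Lemma 3 with $r=s$, $v=g_1-\bar g_2$ and $G=g_2-\bar g_2$. In the first alternative $f-\bar g_2$ is bounded on the cube, hence bounded in $C^t$, and serves as $u_z$. Gluing and averaging as before gives $g_1\le u\le g_2$ with the seminorm bounds in (5). Lemma 1 shows that $\mathcal H_s\mathcal H_t\mathcal H_s$ is complete up to a constant. ∎

### A.3 Proof of Theorem 2: the negative statements

We use two standard facts on the torus: $[f]_{r'}\le C[f]_r$ for $r'\le r$, and $|\hat f(\xi)|\le C|\xi|^{-r}[f]_r$. Our examples involve one or two coordinates. In higher dimensions, we set the remaining coordinates of the constructed measures to zero and use test functions that ignore them.

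**An even integer in $(s,t)$.** Let $2m$ be the least such integer. Let $\nu$ be uniform on $[-1,1]$, and let $\gamma$ be its $m$-point Gauss rule, with nodes $x_i$.

For large $L$ we construct a probability measure $\gamma_L$ that matches the moments of $\nu$ up to order $2m$. It has masses $a_i$ at $m$ points $y_i$, and mass $cL^{-2m}/2$ at each of $\pm L$. The moment equations are
$$\sum_ia_iy_i^j+c\,L^{j-2m}\mathbf 1_{j\text{ even}}=\nu(x^j),\qquad0\le j\le2m.$$
At $1/L=0$ they are solved by the masses and nodes of $\gamma$, with $c=\nu\big(\prod_i(x-x_i)^2\big)>0$. The Jacobian in $(a,y,c)$ is invertible there. Indeed, it is block triangular, with a confluent Vandermonde block whose columns are scaled by positive numbers, and a final entry $1$. The implicit function theorem gives $\gamma_L$, with $(a,y)$ converging to the data of $\gamma$.

We claim that $\theta_L=\sup_{[f]_s\le1}(\gamma_L-\gamma)f$ tends to zero, where $f$ ranges over functions on $\mathbb R$. If $s=0$, then $m=1$ and $y_1=0$, so $\theta_L=O(L^{-2})$. If $s>0$, subtract from $f$ its Taylor polynomial at $0$, on which the two measures agree. The resulting functions are equicontinuous on $[-2,2]$ and bounded by $C|x|^s$. Hence $\theta_L\le o(1)+CL^{s-2m}$.

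Dilate $\gamma,\gamma_L,\nu$ by a small factor $w$ to obtain $P,R,Q$ on the circle. By scaling and Taylor's formula,
$$\|R-P\|_s\le\epsilon:=\theta_Lw^s,\qquad\|Q-R\|_t\le\delta:=C_Lw^{\min(t,2m+1)}=o(w^{2m}).$$

Given $K$ and $\eta$, choose a smooth $h_0:\mathbb R\to[0,1]$ that vanishes near the nodes, equals $1$ outside $[-2,2]$, and has $\nu h_0\ge1-\eta$. Put $h(x)=h_0(x/w)$ on $[-\pi,\pi]$. Then $Qh\ge1-\eta$, so the risk is at least $1-\eta$ when $\mathcal H_s$ moves first.

For the other order, let $V(x)=\prod_i(1-\cos(x-wx_i))$. With $C$ independent of $w$ and $L$,
$$PV=0,\qquad[V]_t\le C,\qquad h\le Cw^{-2m}V,\qquad[h]_s\le Cw^{-s}.$$
If $\|R'-P\|_t\le K\delta$ and $\|Q'-R'\|_s\le K\epsilon$, then
$$Q'h\le R'h+CK\theta_L\le CK\delta w^{-2m}+CK\theta_L.$$
Choosing $L$ large and then $w$ small makes this at most $\eta$. This proves (b).

**The case $d\ge2$ and $2\le s<t$.** This is all that remains of (a). Fix $r\in(s,t)$, let $N\to\infty$ through the integers, and put $a=N^{1-r}$. Let $X,X'$ be independent and uniform on the circle. Let $P,R,Q$ be the laws of
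$$(X,0),\qquad(X,a\cos X'),\qquad(X,a\cos NX).$$
Since $\cos X'$ has mean zero and $s\ge2$, we have $\|R-P\|_s=O(a^2)$. For $[f]_t\le1$, expansion in the second variable $y$ gives
$$(Q-R)f=a\,\mathbb E[\partial_yf(X,0)\cos NX]+\tfrac{a^2}4\,\mathbb E[\partial_y^2f(X,0)\cos2NX]+O(a^{\min(t,3)}).$$
The two expectations are $O(N^{1-t})=o(a)$ and $O(N^{2-t})=o(1)$. Thus $\|Q-R\|_t=o(a^2)$.

If the classes commuted up to a constant, there would be $R'$ with $\|R'-P\|_t=o(a^2)$ and $\|Q-R'\|_s=O(a^2)$. Testing the first bound on $1-\cos y$ and using Cauchy–Schwarz gives $R'|y|=o(a)$, where $y\in[-\pi,\pi]$.

Let $g=N^{-1}\cos(Nx)\sin(Ny)$. Since $|g|\le|y|$, we have $R'g=o(a)$. Since $Na\to0$, we have $Qg=(\frac12+o(1))a$. But $[g]_s\le CN^{s-1}$, so $(Q-R')g=O(a^2N^{s-1})=o(a)$. This is a contradiction.

**No complete word.** Let $d\ge2$ and $4<s<\ell<t$, where $\ell=\lceil t\rceil-1$. Write $z=x+iy\in[-\pi,\pi]^2$. Let $\mu_r$ be uniform on $\{|z|=r\}$, and put
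$$\sigma_r=\cos(\ell\arg z)\,\mu_r,\qquad P=\mu_w,\qquad Q=\mu_w+\sigma_w.$$
Fix $L\ge2$ and let $w$ be small. The measure $\sigma_{Lw}$ annihilates polynomials of degree less than $\ell$, and $\sigma_w-L^{-\ell}\sigma_{Lw}$ annihilates those of degree at most $\ell$. By Taylor's formula,
$$\|L^{-\ell}\sigma_{Lw}\|_s\le\epsilon:=CL^{s-\ell}w^s,\qquad\|\sigma_w-L^{-\ell}\sigma_{Lw}\|_t\le\delta:=CL^{t-\ell}w^t.$$
Hence $Q\in B^+_{\epsilon,\delta}(P)$.

Suppose a word of length $n$ is $K$-complete, and let $(R_i)$ be the resulting chain from $P$ to $Q$. Take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $|z|\le1$ and to $0$ on $|z|\ge2$. The nonnegative function
$$V=\chi\cdot(|z|^2-w^2)^2+1-\chi$$
has bounded seminorms and satisfies $PV=0$. So $R_iV=O(\epsilon+\delta)=o(w^4)$. Since $V\ge9w^4$ on $|z|>2w$, we get $R_i(|z|>2w)\to0$ as $w\to0$.

For fixed $\lambda\ge2$, put $\varphi_\lambda=\operatorname{Re}\big((z/w)^\ell\big)\,\chi(z/\lambda w)$. Then $R_i\varphi_\lambda-R_i\varphi_2\to0$, and $[\varphi_\lambda]_r\le C\lambda^{\ell-r}w^{-r}$ for $r\in\{s,t\}$. Estimate each $\mathcal H_s$-step with $\varphi_2$ and each $\mathcal H_t$-step with $\varphi_{L^2}$. This gives
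$$\tfrac12=(Q-P)\varphi_2\le CKn\,(L^{s-\ell}+L^{\ell-t})+o(1),$$
with $C$ independent of $L$. Letting $w\to0$ and then $L\to\infty$ gives a contradiction. ∎

### A.4 Proof of Theorem 3: the negative statements

**Lemma 4.** *Let $P$ be singular with respect to Lebesgue measure. Let $V\ge0$ satisfy $PV=0$ and $\Theta_k(V)<\infty$. Put*
$$m(w)=\min_{x\in\operatorname{supp}P}V(x+we_1),\qquad\epsilon_N=2\Big(\sum_{|\xi|\ge N}\kappa_\xi|\hat P(\xi)|^2\Big)^{1/2}.$$
*If $\liminf_N\epsilon_N/m(\theta/N)=0$ for every $\theta>0$, then the order of MMD and $\mathrm{TV}$ is decisive.*

*Proof.* Singularity ensures $\epsilon_N>0$. Let $w=\theta/N$, and let $Q$ be the translate of $P$ by $we_1$. Take a radial Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on the unit ball. Put $\psi_N=N^d\psi(N\cdot)$.

The measure $(Q-P)*\psi_N$ has Total Variation at most $w\|\partial_1\psi_N\|_{L^1}=C\theta=:\delta$. The remainder of $Q-P$ has MMD norm at most $\epsilon_N$. So $Q\in B^+_{\epsilon_N,\delta}(P)$.

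Let $h=\min(1,V/m(w))$, so that $Qh=1$. By Theorem 1(c), a $\mathrm{TV}$ move followed by an MMD move reaches a distribution within Total Variation $\delta$ of $Q$. In this order the risk is at least $1-\delta$.

In the other order, with budgets multiplied by $K$, the risk is at most
$$K\epsilon_N\Theta_k(V)/m(w)+K\delta.$$
Choose $\theta$ small, and then $N$ large along a suitable subsequence. ∎

**Sobolev order $t\ge5/2$.** Let $P$ be uniform on $\{x_1=0\}$. Its Fourier coefficients vanish off the first axis, so $\epsilon_N=O(N^{1/2-t})$.

If $t>5/2$, apply Lemma 4 with $V=1-\cos x_1$, for which $m(w)\asymp w^2$. If $t=5/2$, take
$$V=\sum_{n\ge1}\frac{1-\cos nx_1}{n^3\log(n+1)}.$$
Then $\Theta_k(V)^2\le C\sum_n\frac1{n\log^2(n+1)}<\infty$. Also $m(w)/w^2\ge c\sum_{n\le1/w}\frac1{n\log(n+1)}\to\infty$ as $w\to0$. So Lemma 4 applies again.

**Kernels satisfying (3).** Let $T(x)=\sum_i\cos x_i-d/\sqrt2$. At $(\pi/4,\dots,\pi/4)$ we have $T=0$ and $\partial_1T\ne0$, and the Hessian is negative definite. Near that point, $\{T=0\}$ is therefore a hypersurface of nonvanishing Gaussian curvature.

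Let $P$ have a smooth density supported in a small piece of this hypersurface. Such a measure satisfies $|\hat P(\xi)|\le C|\xi|^{-(d-1)/2}$ (Stein, 1993, Chapter VIII, Theorem 1). For $d=1$, take the point mass, for which this bound is trivial. By (3), $\epsilon_N=o(N^{-2})$ along a subsequence.

The trigonometric polynomial $V=T^2$ has finite penalty because $k$ is characteristic. Since $\partial_1T\ne0$ on $\operatorname{supp}P$, we have $m(w)\ge cw^2$ for small $w$. Lemma 4 proves (b). ∎

### A.5 Proof of Theorem 3: the positive statement

Fix a smooth $\phi$ with $0\le\phi'\le1$, such that $\phi(y)=y$ for $y\le1$ and $\phi$ is constant on $[2,\infty)$. Write $|v|_t^2=\sum_\xi|\xi|^{2t}|\hat v(\xi)|^2$.

**Lemma 5.** *If $0<t<5/2$, then $|\phi(v)|_t\le C|v|_t$ for all trigonometric polynomials $v\ge0$ on $\mathbb T^d$.*

*Proof.* Since $|\xi|^{2t}\asymp\sum_i|\xi_i|^{2t}$, Parseval's identity reduces the claim to $d=1$. We may assume $v$ is not constant.

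*Case $t=2$.* Integration by parts gives
$$\int\frac{v'^4}{(1+v)^2}=3\int\frac{v'^2v''}{1+v}.$$
By Cauchy–Schwarz, the left side is at most $9\int v''^2$. The claim follows from $\phi(v)''=\phi'(v)v''+\phi''(v)v'^2$ and $|\phi''(v)|\le C/(1+v)$.

*Case $t<2$.* Define $v_N$ by $\hat v_N(\xi)=e^{-\xi^2/N^2}\hat v(\xi)$. It is nonnegative because the heat kernel is. By the previous case,
$$\sum_{|\xi|\ge N}|\widehat{\phi(v)}(\xi)|^2\le C\|v-v_N\|_{L^2}^2+CN^{-4}|\phi(v_N)|_2^2\le C\sum_\xi\min(1,|\xi|/N)^4|\hat v(\xi)|^2.$$
Multiply by $N^{2t-1}$ and integrate over $N>0$.

*Case $t=2+\beta$ with $0<\beta<1/2$.* We cut $v$ into monotone pieces, in the manner of Bourdaud and Meyer (1991). Put
$$E_J(q)=\iint_{J\times J}\frac{|q(x)-q(y)|^2}{|x-y|^{1+2\beta}}\,dx\,dy.$$
Then $|v|_t^2\asymp E_{\mathbb T}(v'')$, where $E_{\mathbb T}$ uses distance on the circle. We use two published facts.

1. For $\beta<1/2$, extension by zero from an interval or half-line is bounded in $H^\beta$ (Lions and Magenes, 1972, Chapter 1, §11). By scaling, $E_{\mathbb R}(\mathbf 1_{(-\infty,0)}q)\le CE_{\mathbb R}(q)$ for $q\in H^\beta(\mathbb R)$. Also $E_{\mathbb R}(\mathbf 1_Jq)\le CE_J(q)$ when $\int_Jq=0$, with $C$ independent of the interval $J$. Here we rescale $J$ to unit length, where $\|q\|_{L^2(J)}^2\le E_J(q)$.
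2. If $\Phi$ is smooth and $\Phi(0)=0$, then $\|\Phi(q)\|_{H^t(\mathbb R)}\le C\|q\|_{H^t(\mathbb R)}$. The constant depends only on $t$, a bound for $\|q\|_\infty$, and bounds for the derivatives of $\Phi$ (Bahouri et al., 2011, Theorem 2.87). Applying this to $q(\lambda\cdot)$ and letting $\lambda\to\infty$ gives $E_{\mathbb R}(\Phi(q)'')\le CE_{\mathbb R}(q'')$.

Cut the circle at the finitely many zeros of $v'$. For each resulting interval $J$, extend $v|_J$ by constants to a monotone $C^1$ function $v_J\ge0$ on $\mathbb R$. Then $v_J''=\mathbf 1_Jv''$ has integral zero, so fact 1 gives
$$\sum_JE_{\mathbb R}(v_J'')\le CE_{\mathbb T}(v'').$$
The function $\phi(v)''$ is the sum of the functions $\phi(v_J)''$ and their periodic translates. At almost every pair of points, at most two of these are nonzero. Hence
$$E_{\mathbb T}(\phi(v)'')\le2\sum_JE_{\mathbb R}(\phi(v_J)'').$$

It remains to show $E_{\mathbb R}(\phi(v_J)'')\le CE_{\mathbb R}(v_J'')$. By reflection, assume $v_J$ is nondecreasing. If $v_J\ge2$ everywhere, there is nothing to prove. Otherwise translate so that $0$ is the largest point of $J$ at which $v_J\le2$. Then $0\le v_J\le2$ on $(-\infty,0]$, and $\phi(v_J)$ is constant on $[0,\infty)$. Define
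$$U(x)=\begin{cases}v_J(x),&x\le0,\\3v_J(-x)-2v_J(-2x),&x>0.\end{cases}$$
This function is $C^1$, satisfies $|U|\le6$, and equals a constant $b\in[0,2]$ outside a compact set. Fact 1 gives $E_{\mathbb R}(U'')\le CE_{\mathbb R}(v_J'')$. Fact 2, with $q=U-b$ and $\Phi=\phi(b+\cdot)-\phi(b)$, gives $E_{\mathbb R}(\phi(U)'')\le CE_{\mathbb R}(U'')$. Since $\phi(v_J)''=\mathbf 1_{(-\infty,0)}\phi(U)''$, fact 1 completes the proof. ∎

Now let $k$ have Sobolev order $t<5/2$, so that $\Theta_k\asymp|\cdot|_t$. Let $g\le f$ be trigonometric polynomials. Put $b=\min g$, take any $A>\operatorname{osc}g$, and define
$$u=b+A\,\phi\big((f-b)/A\big).$$
Since $\min(y,1)\le\phi(y)\le\min(y,2)$, we have $g\le u\le f$ and $\operatorname{osc}u\le2A$. Lemma 5 gives $\Theta_k(u)\le C\Theta_k(f)$. For $Q\in B^+_{\epsilon,\delta}(P)$ we have $Qg-Pf\le(Q-P)u$, so letting $A\downarrow\operatorname{osc}g$ yields
$$Qg-Pf\le C\epsilon\,\Theta_k(f)+2\delta\operatorname{osc}g.$$
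Fejér means preserve order, converge uniformly and increase neither penalty. The inequality therefore holds for all continuous $g\le f$. By Lemma 1, the word $\mathrm{MMD}\,\mathrm{TV}$ is complete up to a constant. ∎
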